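# Second-Order Coding Rates of Composite Sources and the Cost of Compressing Classes Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsource-dependent fidelity criterion constrains the distortion of the symbols emitted by specified hidden subsources of a memoryless composite source. For finite alphabets, Liu, Poor, Song, and Zhang found the optimal rates under several such criteria, and showed that classify-then-compress (CTC) coding loses rate only by reproducing the class labels. We determine the next term, of order $\sqrt n$, in the optimal code length at every fixed failure probability. For codes that compress the classes jointly, the result holds for standard Borel source alphabets, compact reproduction alphabets, continuous distortion measures with square-integrable envelopes, and all strictly feasible distortion levels. It needs no differentiability or uniqueness assumption. For CTC codes with any number of classes, under additional uniqueness and rank conditions, the term is given by a Gaussian team decision problem. Under these conditions, and if the tilted information varies within at least two classes, we give a necessary and sufficient condition for separate compression to cause no second-order loss. When the condition fails, separate compression costs $\Theta(\sqrt n)$ nats beyond the cost of the labels.

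## I. Introduction

A composite source [2] emits symbols $X_1,X_2,\dots$, each produced by a subsource $S_i$ that the encoder does not observe. Liu, Poor, Song, and Zhang [1] placed separate distortion constraints on groups of subsources. Their coding theorems [1, Theorems 1–3] give, for finite alphabets, the optimal rates $R^*(D)$, $R^{\mathrm C}(D)$, and $R^{\mathrm G}(D)$ of general, classify-then-compress (CTC), and label-based codes. They also show that a code which must reproduce the class labels gains no rate by compressing the classes jointly.

These are first-order statements. At blocklength $n$, the length needed by a source block fluctuates on the scale $\sqrt n$, and the encoder sees this fluctuation. The distortion charged to each criterion fluctuates on the same scale because the states are hidden. The encoder must therefore divide its spare nats among safety margins for the criteria. In a CTC code, each class must contribute to these margins without knowing how many nats the other classes leave unused.

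In this paper, we refine the three coding theorems of [1] to second order. We allow general source alphabets and compact reproduction alphabets, with a second-moment condition and strictly feasible distortion levels. We obtain the following.

1. The optimal length of general, label-reproducing, and label-based codes is $nR+\sqrt n\,L^{\mathrm J}(\epsilon)+o(\sqrt n)$, where $L^{\mathrm J}$ has a single-letter expression. The optimal test channel and the Lagrange multiplier need not be unique, criteria may be inactive, and covariances may be singular.
2. Under a uniqueness condition and a rank condition, codes that compress the classes separately have a similar expansion. Its coefficient $L^{\mathrm S}(\epsilon)$ comes from a team decision problem with one player per class.
3. Under the uniqueness condition, and if the tilted information varies within at least two classes, $L^{\mathrm S}(\epsilon)>L^{\mathrm J}(\epsilon)$ for every $\epsilon$ unless the hidden fluctuations have a specific symmetry. Thus the conclusion of [1] that separate compression is free does not extend to second order.

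The main difficulty is the converse for three or more classes. The class sizes are integers with sum $n$, so the class encoders can coordinate through arithmetic relations that have no counterpart in the Gaussian limit. Their actions can also diverge and cancel. We show that neither possibility helps them.

Section II gives the definitions and Section III states the results. Section IV presents the lemmas behind the coding theorems, and Section V concludes. The appendices contain the complete proofs.

### A. Related Works

Second-order lossy compression of an observed source was developed in [3]–[5]; see [6] for the third-order term. For finite alphabets and under smoothness assumptions, Kostina and Verdú [7] treated one constraint on a hidden source, and Yang, Shi, Shao, and Yuan [8] added a constraint on the observed source. In both cases the hidden fluctuation is one-dimensional and the answer is a Gaussian quantile.

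The closest result for several hidden constraints is due to Li and Li [9, Theorem 19]. It is an achievability bound for finite alphabets and a fixed test channel. It assumes a differentiable rate-distortion (RD) function with nonzero slopes and a rank condition. The idea of choosing the margins as a nonlinear function of the source fluctuation is theirs, and our formula (8) has the form of their bound.

For the finite-alphabet Wyner–Ziv problem with one constraint, Zhou [10] proved an exact second-order result and showed that the optimal test channel should be selected after the source block is seen. We use that idea in (4). Cao [11] developed related converses, in which the encoder's allocation is optimized before the source is averaged, for several finite-alphabet and Gaussian problems.

Relative to these works, Theorem 1 gives matching bounds for any number of hidden constraints, on general source alphabets, and at nonsmooth points. We know of no earlier second-order analysis of CTC codes. On the other hand, [9]–[11] allow side information at the decoder only, which we do not consider, and [7]–[9] have $O(\log n)$ remainders where ours are $o(\sqrt n)$.

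Team decision problems go back to Radner [12]. Decentralized strategies are not in general closed under weak limits [13], which is why the CTC converse needs a separate argument. That argument borrows the energy increment method of arithmetic regularity [15] and the linearity test of Blum, Luby, and Rubinfeld [16].

### B. Notation

Information is measured in nats, so a string of $l$ bits has length $l\ln2$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $|\cdot|_1$ is the $\ell_1$ norm. The standard normal distribution function and density are $\Phi$ and $\phi$. For a positive semidefinite $\Sigma$, we write $\Phi_\Sigma(t)=\Pr[\Xi\le t]$ with $\Xi\sim\mathcal N(0,\Sigma)$. One-sided limits of a monotone function are $F(L-)$ and $F(L+)$. "With high probability" means with probability tending to one as $n\to\infty$.

## II. Definitions

### A. Source and Fidelity Criteria

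The pairs $(S_i,X_i)$ are independent copies of $(S,X)$, and $S$ takes values in a finite set $\mathcal S$. A finite set $\Lambda$ indexes the criteria $(d_\lambda,\mathcal S_\lambda,D(\lambda))$, where $d_\lambda:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$, $\mathcal S_\lambda\subseteq\mathcal S$, and $\Pr[S\in\mathcal S_\lambda]>0$. Define $h=(h_\lambda)_{\lambda\in\Lambda}$ by
$$h_\lambda(s,x,y)=1\{s\in\mathcal S_\lambda\}\,(d_\lambda(x,y)-D(\lambda)).$$
A reproduction $\hat X^n$ meets the criteria of [1] exactly when
$$\sum_{i=1}^n h(S_i,X_i,\hat X_i)\le0. \tag{1}$$
Let $\bar h(x,y)$ and $C(x,y)$ be the conditional mean and covariance matrix of $h(S,x,y)$ given $X=x$. A test channel $W$ is a kernel from $\mathcal X$ to $\hat{\mathcal X}$, and $E_W$ is expectation under $P_XW$.

We assume the following throughout.

- **(A1)** $\mathcal X$ is standard Borel and $\hat{\mathcal X}$ is compact metric. Each $d_\lambda(x,y)$ is measurable in $x$ and continuous in $y$, and $E[\max_y d_\lambda(X,y)^2]<\infty$.
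- **(A2)** Some test channel has $E_W\bar h_\lambda<0$ for every $\lambda$.

Finite alphabets always satisfy (A1). Among feasible distortion levels, (A2) excludes only the boundary. We fix a function $b\ge1$ with $|h(s,x,y)|\le b(x)$ and $E[b(X)^2]<\infty$.

### B. Joint and Separate Codes

Fix a measurable classifier $c:\mathcal X\to\{1,\dots,k\}$. Put $U=c(X)$, $U_i=c(X_i)$, $J(u)=\{i\le n:U_i=u\}$, and $N_u=|J(u)|$. We ignore labels of probability zero, so $p_u=\Pr[U=u]>0$.

An encoder maps $X^n$ to a bit string, and a decoder outputs $\hat X^n$. A parameter $\kappa\in\{0,1\}$ specifies how labels are handled. If $\kappa=1$, the sequence $U^n$ must be recoverable from the string. If $\kappa=0$, the decoder receives $U^n$ for free.

Every such code is a *joint* code. It is *separate* if each $\hat X_{J(u)}$ is a function of $u$ and $X_{J(u)}$ alone. The codes of [1] are the following cases.

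| Codes in [1] | Description here | Rate |
|---|---|---|
| Variable-length | joint, $c$ constant | $R^*(D)$ |
| Label-reproducing (converse of [1, Theorem 2]) | joint, $\kappa=1$ | $R^{\mathrm C}(D)$ |
| CTC | separate, $\kappa=1$ | $R^{\mathrm C}(D)$ |
| Label-based | joint or separate, $\kappa=0$ | $R^{\mathrm G}(D)$ |

A code *succeeds with budget* $\ell$ if its string has length at most $\ell$ and (1) holds. Let $P^{\mathrm J}(n,\ell)$ and $P^{\mathrm S}(n,\ell)$ be the suprema of the success probability over joint and separate codes. As usual in finite-blocklength theory, the code may be designed for the given $n$. For $\bullet\in\{\mathrm J,\mathrm S\}$, define
$$\ell^\bullet(n,\epsilon)=\inf\{\ell:P^\bullet(n,\ell)\ge1-\epsilon\}.$$

### C. Second-Order Functions

Let $I(W)=I(X;\hat X|U)+\kappa H(U)$. Each rate in the table equals
$$R=\min\{I(W):E_W\bar h\le0\}.$$
Let $\mathcal W$ be the set of minimizers, and let
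$$\mathcal M=\{\nu\ge0:I(W)+\nu\cdot E_W\bar h\ge R\text{ for all }W\}$$
be the set of Lagrange multipliers.

If $I(W)<\infty$, let $Q^W_u$ be the law of $\hat X$ given $U=u$, and put
$$\imath_W(x,y)=\ln\frac{dW(\cdot|x)}{dQ^W_{c(x)}}(y)+\kappa\ln\frac1{p_{c(x)}}.$$
By Lemma 1 below, each $\nu\in\mathcal M$ has a square-integrable *tilted information* $j_\nu$, with mean $R$, such that
$$j_\nu(X)=\imath_W(X,\hat X)+\nu\cdot\bar h(X,\hat X)\quad\text{a.s. under every }W\in\mathcal W. \tag{2}$$
Let $(A_\nu)_{\nu\in\mathcal M}$ be the centered Gaussian family, affine in $\nu$, with the covariances of $(j_\nu(X))_{\nu\in\mathcal M}$. Put
$$\Sigma_W=E_W\,C(X,\hat X), \tag{3}$$
$$F^{\mathrm J}(L)=E\Big[\sup\big\{\Phi_{\Sigma_W}(t):W\in\mathcal W,\ t\in\mathbb R^\Lambda,\ A_\nu+\nu\cdot t\le L\ \ \forall\nu\in\mathcal M\big\}\Big]. \tag{4}$$
An empty supremum is zero. The vector $t$ is the vector of safety margins, in units of $\sqrt n$.

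For separate codes we use two further conditions.

- **(U)** $\mathcal M=\{\nu\}$, and $\Sigma_W$ is the same matrix $\Sigma$ for all $W\in\mathcal W$.
- **(N)** For some $W\in\mathcal W$, all the matrices $\Gamma_u=E[1\{U=u\}\operatorname{Cov}_W(\bar h(X,\hat X)|X)]$ are nonsingular.

Condition (N) is a class-by-class form of the rank condition in [9]. It implies the first half of (U), because (2) gives $(\nu-\nu')^{\mathsf T}\Gamma_u(\nu-\nu')=0$ for $\nu,\nu'\in\mathcal M$.

Under (U), write $j=j_\nu$, $V=\operatorname{Var}j(X)$, $r_u=E[j(X)|U=u]$, and $V_u=\operatorname{Var}[j(X)|U=u]$. Let $B\sim\mathcal N(0,\operatorname{diag}(p)-pp^{\mathsf T})$ and $G_u\sim\mathcal N(0,p_uV_u)$, $1\le u\le k$, be independent. Then
$$A=\sum_u(G_u+r_uB_u)\sim\mathcal N(0,V).$$
A *policy* is a family of Borel maps $\tau_u:\mathbb R^2\to\mathbb R^\Lambda$. Define
$$\pi_L(a,t)=1\{a+\nu\cdot t\le L\}\,\Phi_\Sigma(t),\qquad F^{\mathrm S}(L)=\sup_\tau E\,\pi_L\Big(A,\sum_u\tau_u(B_u,G_u)\Big). \tag{5}$$
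Finally, put $L^\bullet(\epsilon)=\inf\{L:F^\bullet(L)\ge1-\epsilon\}$.

## III. Main Results

### A. Coding Theorems

Both theorems hold for every classifier and both values of $\kappa$.

**Theorem 1.** *Assume (A1) and (A2). For every $\epsilon\in(0,1)$, $L^{\mathrm J}(\epsilon)$ is finite and*
$$\ell^{\mathrm J}(n,\epsilon)=nR+\sqrt n\,L^{\mathrm J}(\epsilon)+o(\sqrt n). \tag{6}$$

**Theorem 2.** *Assume (A1) and (A2), and let $\epsilon\in(0,1)$. Then $\ell^{\mathrm S}(n,\epsilon)=nR+O(\sqrt n)$. If (U) holds, then $L^{\mathrm S}(\epsilon)$ is finite and*
$$\ell^{\mathrm S}(n,\epsilon)\ge nR+\sqrt n\,L^{\mathrm S}(\epsilon)+o(\sqrt n). \tag{7}$$
*If (N) holds as well, then (7) is an equality.*

In particular, under (A1) and (A2), the three rates of [1] remain optimal beyond finite alphabets and satisfy strong converses.

If the events $\{S\in\mathcal S_\lambda\}$ are determined by $X$, as under perfect classification, then $C=0$ and $F^{\mathrm J}(L)=\Pr[\max_\nu A_\nu\le L]$.

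### B. Properties of the Second-Order Functions

Under (U), formula (4) becomes
$$F^{\mathrm J}(L)=E\,\Psi(L-A),\qquad\Psi(r)=\sup\{\Phi_\Sigma(t):\nu\cdot t\le r\}. \tag{8}$$

Let $\Xi\sim\mathcal N(0,\Sigma)$, and consider the criteria with $\nu_\lambda\Sigma_{\lambda\lambda}>0$. Let $\xi_1,\dots,\xi_m$ be the distinct variables among their standardized fluctuations $\Xi_\lambda/\sqrt{\Sigma_{\lambda\lambda}}$, where a.s. equal variables are identified. Let $\sigma_i$ be the sum of $\nu_\lambda\sqrt{\Sigma_{\lambda\lambda}}$ over the criteria that give $\xi_i$, and put
$$\sigma=\sum_i\sigma_i=\sum_\lambda\nu_\lambda\sqrt{\Sigma_{\lambda\lambda}}.$$

**Corollary 1.** *Under (A1), (A2), and (U),*
$$\sqrt{V+\sigma^2}\;\Phi^{-1}(1-\epsilon)\le L^{\mathrm J}(\epsilon)\le L^{\mathrm S}(\epsilon)\le\sqrt{V+\sigma^2}\;\Phi^{-1}\Big(1-\frac{\epsilon}{\max(m,1)}\Big).$$
*If $m\ge2$, then $F^{\mathrm J}$ is not a Gaussian distribution function.*

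For $m\le1$ the bounds coincide, in agreement with the coefficients in [7] and [8]. In general, the dispersion $\lim_{\epsilon\to0}L^\bullet(\epsilon)^2/(2\ln(1/\epsilon))$ equals $V+\sigma^2$. For $m\ge2$ this exceeds the value $V+\nu^{\mathsf T}\Sigma\nu$ suggested by the one-constraint formula.

### C. Comparison of Joint and Separate Codes

Call the hidden fluctuations *balanced* if $m\le1$, or if both of the following hold:

- $\sigma_1=\dots=\sigma_m$;
- the index of the largest $\xi_i$ is uniform and independent of $\max_i\xi_i$.

For $m=2$ the pair $(\xi_1,\xi_2)$ is exchangeable, so balance just means $\sigma_1=\sigma_2$.

**Theorem 3.** *Assume (A1), (A2), (U), and $V_u>0$ for at least two classes.*

1. *If the hidden fluctuations are not balanced, then for every $\epsilon\in(0,1)$ we have $L^{\mathrm S}(\epsilon)>L^{\mathrm J}(\epsilon)$, and hence $\ell^{\mathrm S}(n,\epsilon)-\ell^{\mathrm J}(n,\epsilon)=\Theta(\sqrt n)$.*
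2. *If they are balanced, then $L^{\mathrm S}=L^{\mathrm J}$. If (N) also holds, then $\ell^{\mathrm S}(n,\epsilon)-\ell^{\mathrm J}(n,\epsilon)=o(\sqrt n)$.*

The two families compared here use the same classifier and the same $\kappa$. The loss in part 1 is therefore due to separate compression alone.

**Example 1.** Let $X=(X_{\mathrm a},X_{\mathrm b})$, where $X_{\mathrm a}$ is uniform on $\{1/7,\dots,6/7\}$ and $X_{\mathrm b}$ is an independent uniform bit. Let $S\in\{0,1\}$ satisfy $\Pr[S=1|X]=X_{\mathrm a}$, and classify according to whether $X_{\mathrm a}>1/2$. Take $\Lambda=\hat{\mathcal X}=\{0,1\}$, $\mathcal S_\lambda=\{\lambda\}$, and $d_0=d_1=d=1\{X_{\mathrm b}\ne\hat X\}$.

Put $\nu=(0.1,0.4)$ and $w(a)=0.1(1-a)+0.4a$. Let $W$ flip $X_{\mathrm b}$ with probability $1/(1+e^{w(X_{\mathrm a})})\in(0.4,0.5)$. Let $D(0),D(1)\in(0.4,0.5)$ be the conditional distortions of $W$. Lossless reproduction of $X_{\mathrm b}$ gives (A2).

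For $q=\nu\cdot\bar h$, the function $Q\mapsto E[-\ln Z_Q(X)]$ of Appendix C-A is strictly convex and invariant under flipping the output bit. Its minimizer is therefore uniform, and $W$ is the only minimizer of the Lagrangian. Hence $\mathcal W=\{W\}$ and $\nu\in\mathcal M$.

The vectors $(1-a,a)$ span $\mathbb R^2$ within each class, so (N) and (U) hold. The function $j$ equals $-\ln(1+e^{-w(X_{\mathrm a})})$ plus an affine function of $X_{\mathrm a}$. It is strictly concave, and each class contains three values of $X_{\mathrm a}$, so both $V_u$ are positive.

Finally,
$$h-\bar h=(S-X_{\mathrm a})\,\big(D(0)-d,\ d-D(1)\big).$$
The two coordinates are negatively correlated, so $m=2$. Since $0.4<|d-D(\lambda)|<0.6$, the ratio of the two weights $\nu_\lambda\sqrt{\Sigma_{\lambda\lambda}}$ exceeds $4\cdot0.4/0.6>1$. Thus, at every $\epsilon$, the best CTC code is longer than the best label-reproducing code by $\Theta(\sqrt n)$ nats.

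## IV. Proof Sketches of Coding Theorems

For both kinds of codes we prove
$$F^\bullet(L-)\le\liminf_n P^\bullet(n,nR+L\sqrt n)\le\limsup_n P^\bullet(n,nR+L\sqrt n)\le F^\bullet(L+). \tag{9}$$
For separate codes, the upper bound uses (U), and the lower bound uses (U) and (N). The lemmas of this section are proved in Appendix C.

### A. Theorem 1

The first lemma is a conditional version of Csiszár's optimality conditions [14] and of the converse bounds in [3], [5].

**Lemma 1.** *The sets $\mathcal M$ and $\{\Sigma_W:W\in\mathcal W\}$ are nonempty and compact. Let $q(x,y)$ be measurable in $x$ and continuous in $y$, with $E\max_y|q(X,y)|<\infty$. Then there is a function $j_q$ with $|j_q(x)|\le\max_y|q(x,y)|+\ln(1/p_{c(x)})$ and the following properties.*

1. *$Ej_q(X)=\min_W[I(W)+E_Wq]$, and $\imath_W+q=j_q$ a.s. under every minimizer $W$.*
2. *For every code and all real $\ell,\gamma$,*
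$$\Pr\Big[\text{length}\le\ell,\ \sum_i\big(j_q(X_i)-q(X_i,\hat X_i)\big)\ge\ell+\gamma\Big]\le2e^{-\gamma}.$$

For $\nu\in\mathcal M$, every $W\in\mathcal W$ minimizes $I(W)+\nu\cdot E_W\bar h$, with minimum $R$. Taking $q=\nu\cdot\bar h$ gives (2).

For $I(W)<\infty$, define the following vectors in $\mathbb R\times\mathbb R^\Lambda$:
$$z_W(x)=\int(\imath_W,\bar h)(x,y)\,W(dy|x),\qquad\mu_u(W)=E[1\{U=u\}z_W(X)],\qquad\mu(W)=\sum_u\mu_u(W).$$
Thus $\mu(W)=(I(W),E_W\bar h)$. By (2), $j_\nu=(1,\nu)\cdot z_W$ a.s. for every $W\in\mathcal W$.

Put $Z_n^W=n^{-1/2}\sum_i(z_W(X_i)-\mu(W))$. Fix one element of $\mathcal W$, write $Z_n$ for its $Z_n^W$, and let $Z$ be the Gaussian limit of $Z_n$. Then we may take $A_\nu=(1,\nu)\cdot Z$. For each $W\in\mathcal W$, almost surely $(1,\nu)\cdot Z_n^W=(1,\nu)\cdot Z_n$ for all $\nu\in\mathcal M$.

For a sequence of codes, define
$$T_n=-\frac1{\sqrt n}\sum_i\bar h(X_i,\hat X_i),\qquad\Sigma_n=\frac1n\sum_iC(X_i,\hat X_i),\qquad\Xi_n=\frac1{\sqrt n}\sum_i\big(h(S_i,X_i,\hat X_i)-\bar h(X_i,\hat X_i)\big).$$
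Condition (1) reads $\Xi_n\le T_n$, and $T_n$ is a function of $X^n$.

Given $X^n$, the summands of $\Xi_n$ are independent and centered, with total covariance $\Sigma_n$. Their norms are at most $2\max_ib(X_i)/\sqrt n$, which tends to zero a.s., and $\Sigma_n$ is a.s. bounded. Lindeberg's theorem, applied along subsequences on which $\Sigma_n$ converges, gives
$$d_{\mathrm{LP}}\big(\operatorname{Law}(\Xi_n|X^n),\ \mathcal N(0,\Sigma_n)\big)\to0\quad\text{a.s.}, \tag{10}$$
where $d_{\mathrm{LP}}$ is the Lévy–Prokhorov distance. The converse rests on the next lemma.

**Lemma 2.** *For every sequence of codes and every $\eta>0$, the success probability with budget $nR+L\sqrt n$ is at most*
$$E\Big[1\{(1,\nu)\cdot Z_n+\nu\cdot T_n\le L+\eta\ \ \forall\nu\in\mathcal M\}\ \sup_{W\in\mathcal W}\Phi_{\Sigma_W}(T_n+\eta\mathbf 1)\Big]+o(1).$$

For the direct part, we use an optimal channel $W$ on most symbols and another channel $W'$ on about $a\sqrt n$ of them. This adjusts the length and the margins without any differentiability assumption.

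**Lemma 3.** *Fix a class $u$, a channel $W\in\mathcal W$, a number $a\ge0$, and $W'$ with $I(W')<\infty$. There are $\delta_n\to0$ and prefix codes for $X_{J(u)}$, depending only on $n$ and $N_u$, whose length $\ell_u$ and reproduction satisfy, with high probability,*
$$\Big(\ell_u+\kappa N_u\ln\frac1{p_u},\ \sum_{i\in J(u)}\bar h(X_i,\hat X_i)\Big)\le\sum_{i\in J(u)}z_W(X_i)+\sqrt n\,\big[a(\mu_u(W')-\mu_u(W))+\delta_n\mathbf 1\big],$$
$$\Big|\frac1n\sum_{i\in J(u)}C(X_i,\hat X_i)-E_W[1\{U=u\}C]\Big|\le\delta_n.$$

These class codes are assembled as in [1]. The encoder sends the input length, then, if $\kappa=1$, a Shannon codeword for $U^n$, and then the class codewords. The total length is $\sum_u(\ell_u+\kappa N_u\ln(1/p_u))+O(\ln n)$.

The triple $(W,W',a)$ may be selected from a fixed finite list after the data are seen. The selection costs $O(1)$ nats, and with high probability the conclusions of Lemma 3 hold for the whole list. The resulting code is separate if each class makes its selection from its own symbols.

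**Lemma 4.** *Let $\eta>0$ and $v\in\mathbb R\times\mathbb R^\Lambda$.*

1. *If $(1,\nu)\cdot v\ge0$ for all $\nu\in\mathcal M$, then $a(\mu(W')-(R,0))<v+\eta\mathbf 1$ for some $a\ge0$ and some $W'$ with $I(W')<\infty$.*
2. *If $W$ is as in (N) and $(1,\nu)\cdot v=0$, then for each $u$ we have $a(\mu_u(W')-\mu_u(W))<v+\eta\mathbf 1$ for some such $a$ and $W'$.*

*In each case, finitely many pairs $(a,W')$ suffice for any compact set of such $v$.*

The last lemma for Theorem 1 converts (9) into an expansion of the length.

**Lemma 5.** *The function $F^{\mathrm J}$ is nondecreasing, has limits $0$ and $1$ at $-\infty$ and $\infty$, and takes each value in $(0,1)$ at most once. Under (U), the same holds for $F^{\mathrm S}$.*

Consequently $F^\bullet(L+)<1-\epsilon$ for $L<L^\bullet(\epsilon)$, and $F^\bullet(L-)>1-\epsilon$ for $L>L^\bullet(\epsilon)$. So the two sides of (9) give the two sides of the expansions. Appendix D proves (9) for joint codes.

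### B. Theorem 2

Under (U), class $u$ can compute
$$B_{n,u}=\frac{N_u-np_u}{\sqrt n},\qquad G_{n,u}=\frac1{\sqrt n}\sum_{i\in J(u)}(j(X_i)-r_u).$$
These converge jointly in law to $(B_u,G_u)_u$, and
$$A_n:=\sum_u(G_{n,u}+r_uB_{n,u})=(1,\nu)\cdot Z_n.$$
Under (N), Lemmas 3 and 4 let each class carry out its part of a policy.

Conversely, in a separate code $T_n$ is a sum of one term per class. After rounding these terms, we apply the following lemma, which requires neither boundedness nor continuity of them.

**Lemma 6.** *Assume (U), with all coordinates of $\nu$ positive, and let $\eta>0$. If each $\zeta_{n,u}$ is a $\mathbb Z^\Lambda$-valued function of $X_{J(u)}$, then*
$$\limsup_nE\,\pi_L\Big(A_n,\ \eta\sum_u\zeta_{n,u}\Big)\le F^{\mathrm S}(L+).$$

Positivity of $\nu$ is no restriction. A margin $t_\lambda$ with $\nu_\lambda=0$ can be made arbitrarily large at no cost. Deleting these coordinates from $t$, $\nu$, and $\Sigma$ therefore leaves $\Psi$, $F^{\mathrm J}$, and $F^{\mathrm S}$ unchanged, and can only increase $\pi_L$. Appendix E completes the proof.

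## V. Conclusion

Under (A1) and (A2), we have found the second-order term of joint coding for composite sources with subsource-dependent fidelity criteria. Under (U) and (N), we have also found it for separate coding with any number of classes. Theorem 3 shows that separate compression, although free at first order, can cost order $\sqrt n$, because the classes cannot coordinate their safety margins. Boundary distortion levels, noncompact reproduction alphabets, and the exact CTC coefficient without (U) or (N) are not covered.

## Appendix A: Proof of Corollary 1

Delete the coordinates with $\nu_\lambda=0$. By (5) and (8), $F^{\mathrm S}\le F^{\mathrm J}$. If $m=0$, then $\Psi(r)=1\{r\ge0\}$, and the zero policy gives $F^{\mathrm S}(L)=F^{\mathrm J}(L)=\Pr[A\le L]$.

Let $m\ge1$ and $H(s)=\Pr[\xi_i\le s_i\ \forall i]$. If $\Phi_\Sigma(t)>0$, every coordinate of zero variance has $t_\lambda\ge0$. Among the criteria that give the same $\xi_i$, only the smallest standardized margin matters. Hence
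$$\Psi(r)=\sup\Big\{H(s):\sum_i\sigma_is_i\le r\Big\}\le\Phi(r/\sigma), \tag{11}$$
where the inequality holds because $\min_is_i\le r/\sigma$.

The policy $\tau_{u,\lambda}=\sqrt{\Sigma_{\lambda\lambda}}\,(L/k-G_u-r_uB_u)/\sigma$ always has $A+\nu\cdot\sum_u\tau_u=L$. Together with (11), it gives
$$\Pr[A+\sigma\max_i\xi_i\le L]\le F^{\mathrm S}(L)\le F^{\mathrm J}(L)\le\Phi\Big(\frac L{\sqrt{V+\sigma^2}}\Big), \tag{12}$$
with $A$ independent of $\xi$. A union bound on the left proves the stated inequalities.

Suppose $m\ge2$. A positive supremum in (11) is attained. Distinct $\xi_i$ have correlation below one, so $H(s)<\Phi(\min_is_i)$. The last inequality in (12) is therefore strict. Yet $1-F^{\mathrm J}$ stays within a factor $m$ of the corresponding Gaussian tail. Two different Gaussian laws cannot have upper tails within a constant factor of each other, so $F^{\mathrm J}$ is not Gaussian. ∎

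## Appendix B: Proof of Theorem 3

We use two classical results.

The Gaussian isoperimetric inequality [18] says that the $\delta$-neighborhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+\delta)$. Apply it to $K(t)=\{w:\Sigma_W^{1/2}w\le t\}$, and put $b_0^2=E[b(X)^2]$. For every $W$ and $\eta>0$, this gives
$$\Phi_{\Sigma_W}(t+\eta\mathbf 1)\ge\Phi\big(\Phi^{-1}(\Phi_{\Sigma_W}(t))+\eta/b_0\big). \tag{13}$$

The Prékopa–Leindler inequality says that nonnegative integrable functions with $f_2((x+y)/2)\ge\sqrt{f_0(x)f_1(y)}$ satisfy $\int f_2\ge\sqrt{\int f_0\int f_1}$. By Dubuc's theorem [19], equality with positive integrals forces $f_1$ to be a.e. a multiple of a translate of $f_0$. The inequality implies that $\Phi_\Sigma$, $H$, and $\Psi$ are log-concave.

By Corollary 1, we may assume $m\ge2$. Delete the coordinates with $\nu_\lambda=0$. Let $\mathcal I$ be the interior of $\{\Psi>0\}$. It is an interval unbounded above, and $\Psi$ is continuous on it.

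*Step 1: the optimal margin is unique.* The function $\Phi_\Sigma$ is upper semicontinuous, and $\{t:\Phi_\Sigma(t)\ge\delta,\ \nu\cdot t\le r\}$ is compact for $\delta>0$. Thus (8) has a maximizer for each $r\in\mathcal I$. Every maximizer has $\nu\cdot t=r$, by (13) and $0<\Psi(r)<1$.

Let $t,t'$ be maximizers. Then equality holds in the Prékopa–Leindler inequality for the Gaussian density restricted to $K(t)$, $K(t')$, and $K((t+t')/2)$. A nonzero translate of the Gaussian density is not proportional to it on any set of positive measure. So Dubuc's theorem gives $K(t)=K(t')$ up to a null set. The coordinatewise minimum of $t$ and $t'$ is then also a maximizer. It must have cost $r$, which forces $t=t'$.

Call the maximizer $t^*(r)$. By compactness and uniqueness, every maximizing sequence converges to $t^*(r)$, and $t^*$ is continuous on $\mathcal I$. By the reduction in (11), $t^*_\lambda(r)=\sqrt{\Sigma_{\lambda\lambda}}\,s_i(r)$ for the criteria that give $\xi_i$, where $s(r)$ attains the supremum in (11).

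Let $\rho_{li}<1$ be the correlation of $\xi_l$ and $\xi_i$. Where $H>0$, it is continuously differentiable, with
$$\partial_iH(s)=\phi(s_i)q_i(s),\qquad q_i(s)=\Pr[\xi_l-\rho_{li}\xi_i\le s_l-\rho_{li}s_i\ \ \forall l\ne i].$$
Indeed, $q_i$ can be discontinuous only where $\rho_{li}=-1$ and $s_l+s_i=0$ for some $l$, and there $H=0$. By log-concavity, a point with $H(s)>0$ and $\sum_i\sigma_is_i=r$ is optimal exactly when
$$\phi(s_i)q_i(s)/\sigma_i\quad\text{does not depend on }i. \tag{14}$$
Note also that $\phi(x)q_i(x\mathbf 1)$ is the joint density of $(\max_l\xi_l,\ \arg\max_l\xi_l)$ at $(x,i)$.

*Step 2: equality forces $t^*$ to be affine.* Suppose $F^{\mathrm S}(L)=F^{\mathrm J}(L)$ for some $L$. The payoff of any policy is at most $\Psi(L-A)$. Along a maximizing sequence of policies, it therefore converges to $\Psi(L-A)$ in $L^1$, and a.s. along a subsequence. By Step 1, $t=\sum_u\tau_u$ then converges to $t^*(L-A)$ a.s. on $\{L-A\in\mathcal I\}$.

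Say $V_1,V_2>0$, and let $G_1',G_2'$ be independent copies of $G_1,G_2$. With the other arguments fixed, every policy satisfies
$$t(G_1,G_2)+t(G_1',G_2')=t(G_1',G_2)+t(G_1,G_2').$$
The vector $(L-A,\ G_1-G_1',\ G_2-G_2')$ has a positive density on $\mathbb R^3$. Passing to the limit and using the continuity of $t^*$, we obtain
$$t^*(r)+t^*(r+x+y)=t^*(r+x)+t^*(r+y)$$
whenever all four arguments lie in $\mathcal I$. Hence $t^*$ is affine on $\mathcal I$.

*Step 3: an affine $t^*$ forces balance.* Write $s_i(r)=\alpha_ir+\beta_i$ and let $r\to\infty$. Since $\Psi(r)\to1$, all $\alpha_i$ are positive.

If $\alpha_i$ is the smallest slope, then $s_l-\rho_{li}s_i\to\infty$ for all $l\ne i$, so $q_i\to1$. Since $q_l\le1$, condition (14) rules out $\alpha_l>\alpha_i$. Thus all slopes agree and every $q_i$ tends to one. Now (14) gives
$$\tfrac12(s_i^2-s_l^2)+\ln(\sigma_i/\sigma_l)\to0,$$
so $\beta_i=\beta_l$ and $\sigma_i=\sigma_l$.

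Therefore $s(r)=(r/\sigma)\mathbf 1$ on $\mathcal I$. By (14), the density $\phi(x)q_i(x\mathbf 1)$ does not depend on $i$ for $\sigma x\in\mathcal I$. Moreover, $\sigma\max_l\xi_l\in\mathcal I$ a.s., since its distribution function is continuous and at most $\Psi$. The fluctuations are thus balanced.

*Step 4: conclusion.* Without balance, Steps 2 and 3 give $F^{\mathrm S}(L)<F^{\mathrm J}(L)$ for all $L$. Both functions are continuous. For $F^{\mathrm J}$, this follows from (8) and $V>0$. For $F^{\mathrm S}$, replacing $\tau_1(B_1,G_1)$ by $\tau_1(B_1,G_1+\delta)$ shows that $F^{\mathrm S}(L+\delta)-F^{\mathrm S}(L)$ is at most the total variation distance between the laws of $G_1$ and $G_1+\delta$. Hence $L^{\mathrm S}(\epsilon)>L^{\mathrm J}(\epsilon)$.

With balance, (14) holds at $s=(r/\sigma)\mathbf 1$ whenever $H(s)>0$. Hence $\Psi(r)=H((r/\sigma)\mathbf 1)$ whenever the right side is positive. The identity also holds when that side is zero, because $\Psi$ is monotone and $H$ is continuous. The first three terms of (12) are then equal.

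The statements about lengths follow from Theorems 1 and 2. ∎

## Appendix C: Proofs of Lemmas

### A. Lemma 1

Give $\mathcal X$ a Polish topology that generates its $\sigma$-field and makes $c$ continuous. The laws $P_XW$ form a weakly compact convex set, on which $I$ is convex and lower semicontinuous. The functional $E_Wq$ is continuous, because $x\mapsto q(x,\cdot)$ can be approximated in $L^1(P_X;C(\hat{\mathcal X}))$ by bounded continuous maps. This applies to the entries of $\bar h$ and $C$. Hence the minima are attained and $\{\Sigma_W:W\in\mathcal W\}$ is compact.

By quantizing the output finely, the channel in (A2) can be taken with $I<\infty$. Slater's theorem then shows that $\mathcal M$ is nonempty and compact.

For a family $Q=(Q_u)$ of output laws, put
$$Z_Q(x)=\int e^{-q(x,y)}Q_{c(x)}(dy),\qquad W_Q(dy|x)=\frac{e^{-q(x,y)}Q_{c(x)}(dy)}{Z_Q(x)}.$$
With $\mathrm{KL}$ denoting relative entropy,
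$$I(X;\hat X|U)+E_Wq+\sum_up_u\mathrm{KL}(Q_u^W\|Q_u)=E[-\ln Z_Q(X)]+E\,\mathrm{KL}\big(W(\cdot|X)\|W_Q(\cdot|X)\big).$$
Minimize both sides over $(W,Q)$. This shows that for each minimizer $W$, the family $Q^W$ minimizes $E[-\ln Z_Q(X)]$ and $W=W_{Q^W}$. By strict convexity of $-\ln$, all minimizing families have a.s. the same $Z_Q$. Fix one and set $j_q=-\ln Z_Q+\kappa\ln(1/p_{c(\cdot)})$. This proves part 1 and the bound on $|j_q|$.

Next, replace $Q_u$ by $(1-\theta)Q_u+\theta\delta_y$, and put $\varrho=e^{-q(X,y)}/Z_Q(X)$. Optimality gives
$$E\big[\theta^{-1}\ln(1+\theta(\varrho-1))\,\big|\,U=u\big]\le0.$$
Monotone convergence as $\theta\downarrow0$ yields $E[\varrho|U=u]\le1$. That is,
$$E\big[1\{U=u\}e^{j_q(X)-q(X,y)}\big]\le p_u^{1-\kappa}\quad\text{for all }u,y.$$

There are at most $2e^\ell$ strings of length at most $\ell$. If $\kappa=1$, they decode to at most $2e^\ell$ pairs $(u^n,y^n)$. If $\kappa=0$, they decode to at most $2e^\ell$ sequences $y^n$ for each $u^n$. Multiply the last bound over the $n$ positions and sum over these pairs. In both cases,
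$$E\Big[1\{\text{length}\le\ell\}\exp\sum_i\big(j_q(X_i)-q(X_i,\hat X_i)\big)\Big]\le2e^\ell.$$
Markov's inequality proves part 2. ∎

### B. Lemma 2

Let $E_n$ be the event that the budget is respected and $T_n\ge-n^{1/4}\mathbf 1$. It is determined by $X^n$. Since $E|\Xi_n|^2\le E[b(X)^2]$, success outside $E_n$ has probability $o(1)$.

Apply part 2 of Lemma 1 with $q=\nu\cdot\bar h$ and $\gamma=\eta\sqrt n/2$, for all $\nu$ in a $1/n$-net of $\mathcal M$ of polynomial size. The map $\nu\mapsto(1,\nu)\cdot Z_n+\nu\cdot T_n$ has Lipschitz constant $O(\sqrt n)$ with high probability. A union bound shows that the indicator in the lemma equals one on $E_n$, outside an event of probability $o(1)$.

It remains to locate $\Sigma_n$. The set
$$\mathcal K=\{(r,E_W\bar h,E_WC):W\text{ a test channel},\ r\ge I(W)\}$$
is closed and convex by the first paragraph of Appendix C-A. It is the epigraph of a proper closed convex function. Hence it is the intersection over $\theta$ of the half-spaces
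$$\{(r,w):r+\theta\cdot w\ge Ej_{q_\theta}(X)\},\qquad q_\theta=\theta\cdot(\bar h,C).$$

Put $Y_n=(R,-T_n/\sqrt n,\Sigma_n)$. For fixed $\theta$, Lemma 1 with $\gamma=\sqrt n$ and the law of large numbers show that, on $E_n$, the point $Y_n$ satisfies this half-space inequality up to an error that vanishes in probability.

With high probability, $Y_n$ lies in a fixed compact set. The points of that set at distance at least $\delta$ from $\mathcal K$ are excluded, with a uniform positive gap, by finitely many of the half-spaces. Thus $1_{E_n}\operatorname{dist}(Y_n,\mathcal K)\to0$ in probability.

On $E_n$, the middle component of $Y_n$ is at most $n^{-1/4}\mathbf 1$. A point of $\mathcal K$ with first component $R$ and nonpositive middle component comes from some $W\in\mathcal W$. By compactness,
$$1_{E_n}\operatorname{dist}\big(\Sigma_n,\{\Sigma_W:W\in\mathcal W\}\big)\to0\quad\text{in probability}.$$
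Condition on $X^n$ and apply (10) to the event $\{\Xi_n\le T_n\}$. This proves the lemma. ∎

### C. Lemma 3

We send the index of the first acceptable word in an infinite random codebook, as in [3]. It suffices to prove the lemma with a fixed $\delta>0$ in place of $\delta_n$, and then let $\delta$ decrease slowly.

Condition on $N_u=M$, where $|M-np_u|\le n^{2/3}$. The estimates below hold along every such sequence $M=M_n$, and hence uniformly. For other class sizes, use a constant reproduction.

Relabel the class symbols as $X_1,\dots,X_M$. They are i.i.d. with the law of $X$ given $U=u$. Put $M'=\lfloor ap_u\sqrt n\rfloor$. Let $W_i=W'$ for $i\le M'$, and $W_i=W$ otherwise. Draw $Y_i\sim W_i(\cdot|X_i)$ independently, and put
$$v=a(\mu_u(W')-\mu_u(W)),\qquad\Delta_i=(\imath_{W_i},\bar h)(X_i,Y_i)-z_W(X_i).$$

By the law of large numbers, $n^{-1/2}\sum_{i\le M'}\Delta_i\to v$ and $n^{-1}\sum_{i\le M}C(X_i,Y_i)\to E_W[1\{U=u\}C]$ in probability.

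For $i>M'$, the $\Delta_i$ are conditionally independent and centered given $X^M$. By (2), $|\Delta_i|$ is at most a constant times $b(X_i)$. The law of large numbers for their conditional covariances and Lindeberg's theorem show that the conditional law of $n^{-1/2}\sum_{i>M'}\Delta_i$ converges in probability to a centered Gaussian law. Such a law gives positive mass to every neighborhood of zero.

Call a word $y^M$ *acceptable* if, with $Y^M=y^M$, it satisfies $\sum_i\Delta_i\le\sqrt n(v+\frac\delta2\mathbf 1)$ and the covariance inequality of the lemma. We have shown that, for some $c_0>0$, with high probability $\Pr[Y^M\text{ is acceptable}\,|\,X^M]\ge c_0$.

Let $\mathbf Q=\prod_iQ_u^{W_i}$. On acceptable words, the log-likelihood ratio of $\prod_iW_i(\cdot|X_i)$ to $\mathbf Q$ is at most
$$r=\sum_iz_{W,0}(X_i)+\sqrt n\,(v_0+\delta/2)-\kappa M\ln(1/p_u),$$
where the subscript $0$ denotes the first coordinate. So the acceptable words have $\mathbf Q$-probability at least $c_0e^{-r}$.

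Draw codewords independently from $\mathbf Q$. By Markov's inequality, with high probability an acceptable one appears at an index at most $ne^r$. Send the first such index $K$, or $K=1$ if there is none, with an Elias code [17] of length $\ln K+O(\ln\ln(K+2))$. Since $r=O(n)$ with high probability, this length is at most $r+O(\ln n)$. Finally, for each $(n,M)$, fix a codebook that does at least as well as the average. ∎

### D. Lemma 4

For part 1, the set
$$\{\mu(W')-(R,0)+w:I(W')<\infty,\ w\ge0\}$$
is convex. Its dual cone consists of the vectors $(\nu_0,\nu)\ge0$ with $\nu_0(I(W')-R)+\nu\cdot E_{W'}\bar h\ge0$ for all such $W'$. By (A2), $\nu_0=0$ forces $\nu=0$. So the dual cone is generated by the vectors $(1,\nu)$ with $\nu\in\mathcal M$. By the bipolar theorem, $v$ lies in the closed cone generated by the set. This proves part 1.

For part 2, let $W_\theta(dy|x)\propto e^{\theta\cdot\bar h(x,y)}W(dy|x)$. All tilted covariances of $\bar h(x,\cdot)$ have norm at most $b(x)^2$. By dominated convergence, the $\Lambda$-part of $\mu_u(W_\theta)-\mu_u(W)$ is $\Gamma_u\theta+o(|\theta|)$. The same bound gives
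$$\mathrm{KL}\big(W_\theta(\cdot|x)\|W(\cdot|x)\big)\le|\theta|^2b(x)^2/2.$$
Bound the mutual information of $W_\theta$ in class $u$ by using $Q_u^W$ as the output law, and apply (2). This gives
$$(1,\nu)\cdot(\mu_u(W_\theta)-\mu_u(W))\le|\theta|^2E[b(X)^2]/2.$$
Write $v=(v_0,v_\Lambda)$, take $\theta=\Gamma_u^{-1}v_\Lambda/a$, and let $a$ be large. Since $v_0=-\nu\cdot v_\Lambda$, part 2 follows.

Both conclusions are open conditions on $v$, which gives the last assertion. ∎

### E. Lemma 5

Put
$$\omega(z,t)=\max_{\nu\in\mathcal M}[(1,\nu)\cdot z+\nu\cdot t],\qquad\psi(z,L)=\sup\{\Phi_{\Sigma_W}(t):W\in\mathcal W,\ \omega(z,t)\le L\}.$$
Then $F^{\mathrm J}(L)=E\psi(Z,L)$. The function $\psi(\cdot,L)$ is Borel, since it becomes upper semicontinuous when $t$ is restricted to a closed ball. For a constant $K_0$,
$$\psi(z',L)\le\psi(z,L+K_0|z-z'|). \tag{15}$$
Monotonicity and the limit at $\infty$ are immediate. For the limit at $-\infty$, fix $\nu\in\mathcal M$ and use $\Phi_{\Sigma_W}(t)\le\Pr[\nu\cdot\Xi\le\nu\cdot t]$, where $\Xi\sim\mathcal N(0,\Sigma_W)$ has uniformly bounded covariance.

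Suppose $F^{\mathrm J}(L)=F^{\mathrm J}(L')$ with $L<L'$. By (13), $0<\psi(z,L)<1$ implies $\psi(z,L')>\psi(z,L)$. So $Z$ lies a.s. in the union of the sets $\{\psi(\cdot,L)=1\}$ and $\{\psi(\cdot,L')=0\}$. By (15), these sets are a positive distance apart. The support of $Z$ is connected, so one of them has probability one. Hence $F^{\mathrm J}(L)\in\{0,1\}$.

Now assume (U). The limits of $F^{\mathrm S}$, and the case $\sigma=0$, follow from Appendix A. Let $\sigma>0$ and $F^{\mathrm S}(L)=2q>0$. Choose $K$ with $\Pr[A<-K]\le q/4$.

By (11), any policy of value at least $q$ has, with probability at least $q/4$,
$$A+\nu\cdot t\le L\quad\text{and}\quad q/2\le\Phi_\Sigma(t)\le\Phi((L+K)/\sigma)<1.$$
Add $\eta\mathbf 1$ to $\tau_1$, where $\eta|\nu|_1=L'-L$. By (13), the new value at $L'$ exceeds the old value at $L$ by a positive amount that does not depend on the policy. Thus $F^{\mathrm S}(L')>F^{\mathrm S}(L)$. ∎

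### F. Lemma 6

Put $\alpha_{n,u}=(G_{n,u},\zeta_{n,u})$. Given the class sizes, these pairs are independent, and the law of $\alpha_{n,u}$ depends only on $N_u$. The conditional law of $G_{n,u}$ converges to that of $G_u$, uniformly over $|N_u-np_u|\le n^{2/3}$.

**At most two classes.** Realize $N_1$ as a quantile transform of $B_1$. If $k=2$, then $B_2=-B_1$, so each $N_u$ is a function of $B_u$. Realize $G_{n,u}$ as a conditional quantile transform of $G_u$ given $N_u$; both variables vanish if $V_u=0$. Then generate $\zeta_{n,u}$ from its conditional law given $(N_u,G_{n,u})$, using independent randomness.

Under this coupling, $A_n\to A$ in probability, and $(\eta\zeta_{n,u})_u$ is a randomized policy. Randomization cannot increase the supremum in (5). So the limit superior is at most $F^{\mathrm S}(L+\delta)$ for every $\delta>0$.

**Three or more classes.** Let $\mathbb K=\mathbb Z_2^\Lambda$, where $\mathbb Z_2$ is the group of 2-adic integers. It is a compact metrizable abelian group containing $\mathbb Z^\Lambda$, and $\bigcap_r2^r\mathbb K=\{0\}$. The $\alpha_{n,u}$ are tight in $\mathbb R\times\mathbb K$.

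Define $\tilde\pi(a,\zeta)=\pi_L(a,\eta\zeta)$ for $\zeta\in\mathbb Z^\Lambda$, and $\tilde\pi=0$ elsewhere on $\mathbb R\times\mathbb K$. Since $\nu>0$, for $\delta>0$ and $a$ in a bounded set, only finitely many $\zeta$ can have $\tilde\pi(a,\zeta)\ge\delta$. Hence $\tilde\pi$ is upper semicontinuous.

Pass to a subsequence along which the expectation in the lemma tends to its limit superior $P_*$. Every joint limit in law along this subsequence satisfies
$$P_*\le E\,\tilde\pi\Big(A,\sum_u\zeta_u\Big). \tag{16}$$
Write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(x)=\exp(2\pi\mathrm ix)$.

*Step 1: record the relevant frequencies.* A *system* consists of a further subsequence, a countable set $\mathcal J$, and points $\theta_n\in\mathbb T^{\mathcal J}$, with the following property. If $\Theta_{n,u}=N_u\theta_n$, then $(B_{n,u},\Theta_{n,u},\alpha_{n,u})_u$ converges in law, say to $(B_u,\Theta_u,\alpha_u)_u$. Systems exist by tightness.

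Fix a dense sequence $(f_l)$ in the unit ball of $C_0(\mathbb R\times\mathbb K)$. The *energy* of a system is
$$\sum_u\sum_l2^{-l}E\big[\big(E[f_l(\alpha_u)|B_u,\Theta_u]\big)^2\big].$$
A *refinement* passes to a subsequence and adds coordinates to $\theta_n$. It cannot decrease the energy, and the energy is bounded.

Refine repeatedly, so that the $(i+1)$th system comes within $1/i$ of the supremum of the energy over refinements of the $i$th. Then take the diagonal subsequence and the union of the coordinate sets. Up to finitely many $n$, any refinement of the resulting system refines every earlier one. So no refinement increases its energy.

Fix this system. Adding a frequency to it changes none of the conditional expectations in the energy.

*Step 2: conditional independence survives in the limit.* For each $u$, take $f^u$ from the sequence $(f_l)$, and a continuous compactly supported function $w_u$ on $\mathbb R\times\mathbb T^{\mathcal J}$. Put $\bar f^u=E[f^u(\alpha_u)|B_u,\Theta_u]$. We claim that
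$$E\prod_uw_u(B_u,\Theta_u)f^u(\alpha_u)=E\prod_uw_u(B_u,\Theta_u)\bar f^u. \tag{17}$$

Choose continuous $\chi_u$ with $|\chi_u|\le1$ and $E|\chi_u(B_u,\Theta_u)-\bar f^u|\le\delta$. Define
$$g_{n,u}(N_u)=E[f^u(\alpha_{n,u})|N_u]-\chi_u(B_{n,u},\Theta_{n,u}).$$
For every bounded continuous $w$,
$$\limsup_n\ \sup_{\vartheta\in\mathbb T}\big|E[g_{n,u}(N_u)\,w(B_{n,u},\Theta_{n,u})\,\mathrm e(\vartheta N_u)]\big|\le\delta\sup|w|. \tag{18}$$
To see this, add any sequence $\vartheta_n$ to the system, along any subsequence on which the enlarged family converges. By Step 1, the expectation tends to $E[(\bar f^u-\chi_u)\,w\,\mathrm e(\Theta_u')]$, where $\Theta_u'$ is the new coordinate. Its modulus is at most $\delta\sup|w|$.

Let $M_u$ be independent Poisson variables with means $np_u$. For bounded functions $F_u$,
$$E\prod_uF_u(N_u)=\frac1{\Pr[\sum_uM_u=n]}\int_{\mathbb T}\mathrm e(-n\vartheta)\prod_uE[F_u(M_u)\mathrm e(\vartheta M_u)]\,d\vartheta.$$
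The prefactor is $O(\sqrt n)$. By Parseval's identity, each factor has squared $L^2(\mathbb T)$ norm $O(n^{-1/2})$. Since $k\ge3$, we can apply the Cauchy–Schwarz inequality to two factors other than a chosen factor $u$. This gives
$$\Big|E\prod_{u'}F_{u'}(N_{u'})\Big|\le K\sup_\vartheta\big|E[F_u(M_u)\mathrm e(\vartheta M_u)]\big|, \tag{19}$$
where $K$ depends only on $p$ and on the bounds of the other functions.

By the local limit theorem, the ratio $\Pr[M_u=M]/\Pr[N_u=M]$ converges to a continuous function of $(M-np_u)/\sqrt n$, uniformly on compact sets. Absorb this function into $w_u$. Then (18) shows that, for $F_u=w_ug_{n,u}$, the right side of (19) has limit superior $O(\delta)$, with a constant independent of $\delta$.

Now condition the finite-$n$ version of the left side of (17) on the class sizes. Replace $E[f^u(\alpha_{n,u})|N_u]$ by $\chi_u$, one class at a time. The total error is $O(\delta)+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ proves (17).

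Thus, given $(B,\Theta)$, the $\alpha_u=(G_u,\zeta_u)$ are independent, and the law of $\alpha_u$ depends only on $(B_u,\Theta_u)$. The uniform conditional convergence of $G_{n,u}$ shows that $G$ is independent of $(B,\Theta)$. We may therefore realize $\zeta_u$ as a Borel function of $(B_u,\Theta_u,G_u)$ and an independent uniform variable $\upsilon_u$.

*Step 3: the frequencies supply only common randomness.* Let $\langle x\rangle\in[-\frac12,\frac12)$ represent $x\in\mathbb T$. Pass to a subsequence on which $\sqrt n\langle\gamma\cdot\theta_n\rangle$ converges in $[-\infty,\infty]$ for every finitely supported $\gamma\in\mathbb Z^{\mathcal J}$.

The $\gamma$ with a finite limit form a subgroup $\mathcal H$, and the limit is additive on $\mathcal H$. Since $\mathbb R$ is divisible, this homomorphism extends to all finitely supported $\gamma$. So it equals $\gamma\cdot\beta$ for some $\beta\in\mathbb R^{\mathcal J}$.

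Put $\Omega_u=\Theta_u-B_u\beta$ modulo one, and define $\Omega_{n,u}$ in the same way. We show that $\Omega$ is independent of $B$, by checking that
$$E\,\mathrm e\Big(\sum_u\gamma_u\cdot\Omega_u+s\cdot B\Big)$$
factorizes for all finitely supported integer vectors $\gamma_u$ and all $s\in\mathbb R^k$. Let $\gamma_u'=\gamma_u-\gamma_1$.

Suppose that every $\gamma_u'$ lies in $\mathcal H$. Since $\sum_uN_u=n$ and $\sum_uB_{n,u}=0$, the sum $\sum_u\gamma_u\cdot\Omega_{n,u}$ equals, modulo one, a deterministic number plus
$$\sum_uB_{n,u}\big(\sqrt n\langle\gamma_u'\cdot\theta_n\rangle-\gamma_u'\cdot\beta\big).$$
This tends to zero in probability. So $\sum_u\gamma_u\cdot\Omega_u$ is a.s. constant, and the expectation factorizes.

Suppose instead that some $\gamma_u'$ is not in $\mathcal H$. The finite-$n$ expectation has modulus $|\sum_{u'}p_{u'}\mathrm e(x_{n,u'})|^n$, where $x_{n,u'}=\gamma_{u'}\cdot\theta_n+O(n^{-1/2})$. This is at most
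$$\big(1-4p_1p_u\sin^2\pi(x_{n,u}-x_{n,1})\big)^{n/2},$$
which tends to zero because $\sqrt n\,|\langle x_{n,u}-x_{n,1}\rangle|\to\infty$. The limit is zero for every $s$, including $s=0$, so the expectation again factorizes.

Hence $(\Omega,\upsilon)$ is independent of $(B,G)$. Fix a value of $(\Omega,\upsilon)$ that preserves (16). We obtain deterministic Borel maps $\zeta_u=\zeta_u(B_u,G_u)\in\mathbb K$ satisfying (16).

*Step 4: return to real-valued actions.* We first prove a claim.

*Claim.* Let $a_1,a_2,a_3:\mathbb R\to\mathbb K$ be Borel. For Lebesgue-a.e. $(x,y)$ with $a_1(x)+a_2(y)=a_3(x+y)$, the level set $\{a_1=a_1(x)\}$ has positive measure.

Let $E_0$ be the Borel set of solutions $(x,y)$ for which this level set is null, and suppose that $E_0$ has positive measure. Translate and rescale at a density point, so that $E_0$ misses measure at most $1/10$ of $[-4,4]^2$.

Fix $|s|\le2$. Both $(x+s,y)$ and $(x,y+s)$ lie in $E_0$ for all $(x,y)\in[-2,2]^2$ outside a set of measure $1/5$. For these pairs,
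$$a_1(x+s)-a_1(x)=a_2(y+s)-a_2(y).$$
Fixing a suitable $y$, we find $\chi(s)\in\mathbb K$ with the following property. For all $x\in[-2,2]$ outside a set of measure $1/20$, we have $a_1(x+s)-a_1(x)=\chi(s)$, and the level set of $x$ is null.

For $|s|\le1$, choose $x\in[-1,1]$ such that this identity holds for each of the pairs $(x,s)$, $(x+s,s)$, and $(x,2s)$. Then $\chi(2s)=2\chi(s)$. Thus $\chi(s)=2^r\chi(2^{-r}s)$ for all $r$, and so $\chi=0$.

It follows that $a_1(x+s)=a_1(x)$ on a positive-measure set of pairs $(x,s)$ for which the level set of $x$ is null. This contradicts Fubini's theorem and proves the claim.

Let $E_*=\{\sum_u\zeta_u\in\mathbb Z^\Lambda\}$. Let $\mathcal D_u(g)$ be the countable set of values that $\zeta_u(\cdot,g)$ takes on sets of positive Lebesgue measure.

For any three classes, condition on $G$ and on the coordinates of $B$ for the other classes. Two of the remaining coordinates then have a joint density, and the third is a constant minus their sum. Apply the claim for each value of $\sum_u\zeta_u$ in $\mathbb Z^\Lambda$. It shows that $\zeta_u\in\mathcal D_u(G_u)$ for every $u$, a.s. on $E_*$.

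Consequently, a.s. on $E_*$,
$$\zeta_u\in\mathbb Z^\Lambda-\sum_{u'\ne u}\mathcal D_{u'}(G_{u'}).$$
The right side is a countable set determined by variables that are independent of $\zeta_u$. By Fubini's theorem, a.s. on $E_*$ the value of $\zeta_u$ is an atom of its law.

These atoms and $\mathbb Z^\Lambda$ generate a countable subgroup of $\mathbb K$. Since $\mathbb R^\Lambda$ is divisible, the inclusion $\mathbb Z^\Lambda\to\mathbb R^\Lambda$ extends to a homomorphism $\varrho$ on this subgroup. Define $\tau_u=\eta\varrho(\zeta_u)$ when $\zeta_u$ is an atom, and $\tau_u=0$ otherwise.

This is a Borel policy, and $\sum_u\tau_u=\eta\sum_u\zeta_u$ a.s. on $E_*$. Outside $E_*$, we have $\tilde\pi=0$. So (16) gives $P_*\le F^{\mathrm S}(L)$. ∎

## Appendix D: Proof of Theorem 1

By Lemma 5, it suffices to prove (9). We use $\omega$ and $\psi$ from Appendix C-E, and put $\bar\nu=\max_{\nu\in\mathcal M}|\nu|_1$.

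### A. Direct Part

Fix $L'<L$, and take $\eta>0$ with $L'+3\eta(1+\bar\nu)<L$. For $W\in\mathcal W$ and $t\in\mathbb R^\Lambda$, the functions
$$z\mapsto\Phi_{\Sigma_W}(t)\,1\{\omega(z,t)<L'\}$$
are lower semicontinuous. Their supremum is at least $\psi(z,L'')$ for every $L''<L'$. By the Lindelöf property, a countable subfamily has the same supremum. By monotone convergence, there are finitely many pairs $(W_i,t_i)$ whose functions have a maximum $\psi_0$ with
$$E\psi_0(Z)\ge F^{\mathrm J}(L'-)-\eta.$$

If $\psi_0(Z_n)>0$, the encoder picks a maximizing index $i$ and computes
$$v_n=(L-3\eta,\ -t_i-3\eta\mathbf 1)-Z_n^{W_i}.$$
Since $\omega(Z_n,t_i)<L'$, we have $(1,\nu)\cdot v_n\ge0$ for every $\nu\in\mathcal M$. With probability at least $1-\eta$, all the vectors $Z_n^{W_i}$ lie in a fixed ball. On that event, part 1 of Lemma 4 supplies a pair $(a,W')$ from a fixed finite list with
$$a(\mu(W')-(R,0))<v_n+\eta\mathbf 1.$$
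The encoder uses Lemma 3 with $(W_i,W',a)$ in every class. In the remaining cases, it uses an arbitrary member of the list.

Outside a further event of probability $o(1)$, the following hold.

- The total length is at most $nR+\sqrt n\,(L-2\eta+o(1))$.
- If $E_{W_i}\bar h_\lambda=0$, then $T_{n,\lambda}\ge t_{i,\lambda}+2\eta-o(1)$.
- If $E_{W_i}\bar h_\lambda<0$, then $T_{n,\lambda}$ is at least a positive constant times $\sqrt n$.
- $\Sigma_n=\Sigma_{W_i}+o(1)$.

By (10), the success probability is at least $E\psi_0(Z_n)-\eta-o(1)$. Lower semicontinuity gives $\liminf_nE\psi_0(Z_n)\ge E\psi_0(Z)$. Let $\eta\to0$ and then $L'\uparrow L$.

### B. Converse Part

The integrand in Lemma 2 is at most $\psi(Z_n,L+\eta(1+\bar\nu))$. Use a Skorokhod representation in which $Z_n\to Z$ a.s., and apply (15). The limit superior of the success probability is then at most $F^{\mathrm J}(L+\eta(2+\bar\nu))$. Let $\eta\to0$. ∎

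## Appendix E: Proof of Theorem 2

### A. Converse Part

Theorem 1 gives $\ell^{\mathrm S}\ge\ell^{\mathrm J}\ge nR-O(\sqrt n)$.

Assume (U). In the bound of Lemma 2, delete the coordinates with $\nu_\lambda=0$. If none remain, the bound is $\Pr[A_n\le L+\eta]+o(1)$ and $F^{\mathrm S}(L)=\Pr[A\le L]$, so the upper bound in (9) follows.

Otherwise, write $T_n=\sum_uT_{n,u}$, where $T_{n,u}$ is the contribution of class $u$. In a separate code, $T_{n,u}$ is a function of $X_{J(u)}$. Put $\zeta_{n,u}=\lceil T_{n,u}/\eta\rceil+\mathbf 1$, coordinatewise. Then
$$T_n+\eta\mathbf 1\le\eta\sum_u\zeta_{n,u}\le T_n+2k\eta\mathbf 1.$$
With $L'=L+\eta+2k\eta|\nu|_1$, Lemma 2 bounds the success probability by
$$E\,\pi_{L'}\Big(A_n,\ \eta\sum_u\zeta_{n,u}\Big)+o(1).$$
Apply Lemma 6 and let $\eta\to0$. This proves the upper bound in (9), and Lemma 5 gives (7).

### B. Direct Part

First assume only (A1) and (A2). Use Lemma 3 in every class, with a fixed $W\in\mathcal W$, a fixed $a$, and a channel $W'$ satisfying (A2) and $I(W')<\infty$. This code is separate.

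Its length exceeds $nR$ by at most $\sqrt n$ times a tight variable. Since $E_W\bar h\le0$, with high probability
$$T_n\ge-aE_{W'}\bar h-(|Z_n^W|+o(1))\mathbf 1.$$
The sequences $Z_n^W$ and $\Xi_n$ have second moments bounded independently of $a$. Choosing $a$ large, and then $L$ large, makes the success probability exceed $1-\epsilon$ for all large $n$. Thus $\ell^{\mathrm S}(n,\epsilon)\le nR+O(\sqrt n)$.

Now assume (U) and (N), and let $W$ be as in (N). Fix $L'<L$, and take $\eta>0$ with $L'+\eta(1+k+3k|\nu|_1)<L$. By Lusin's theorem, some bounded continuous policy $\tau$ has value at least $F^{\mathrm S}(L')-\eta$ at $L'$.

Class $u$ computes $t_{n,u}=\tau_u(B_{n,u},G_{n,u})$ and
$$Z_{n,u}=n^{-1/2}\Big(\sum_{i\in J(u)}z_W(X_i)-n\mu_u(W)\Big),$$
$$v_{n,u}=\big(G_{n,u}+r_uB_{n,u}+\nu\cdot(t_{n,u}+3\eta\mathbf 1),\ -t_{n,u}-3\eta\mathbf 1\big)-Z_{n,u}.$$
By (2), $(1,\nu)\cdot v_{n,u}=0$. With probability at least $1-\eta$, all the $v_{n,u}$ lie in a fixed ball.

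When its own vector lies in this ball, class $u$ selects $(a,W')$ from the finite list given by part 2 of Lemma 4. Otherwise it selects an arbitrary member of the list. It then applies Lemma 3. Each selection depends only on $X_{J(u)}$, so the code is separate.

Put $t_n=\sum_ut_{n,u}$. Outside an event of probability $\eta+o(1)$, we have $\Sigma_n=\Sigma+o(1)$ and $T_n\ge t_n+(2\eta-o(1))\mathbf 1$, and the length is at most
$$nR+\sqrt n\,\big(A_n+\nu\cdot t_n+k\eta+3k\eta|\nu|_1+o(1)\big).$$
Let $\Xi\sim\mathcal N(0,\Sigma)$ be independent of $X^n$. By (10), the success probability is at least
$$\Pr\big[A_n+\nu\cdot t_n<L'+\eta,\ \ \Xi<t_n+\eta\mathbf 1\big]-\eta-o(1).$$
This event is open in $((B_{n,u},G_{n,u})_u,\Xi)$, because $\tau$ is continuous. By the portmanteau theorem, the limit inferior is at least $F^{\mathrm S}(L')-2\eta$. Letting $\eta\to0$ and $L'\uparrow L$ proves the lower bound in (9). By Lemma 5, (7) is an equality. ∎
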